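# Attacking weak coin flipping with entropy-regularized games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give `CoinCruiser`, an attack on two-party coin-flipping protocols that only needs to sample honest next messages. In every $r$-round protocol, it lets one of the parties obtain its preferred outcome with probability $1-\varepsilon$ from $(r\log\frac1\varepsilon)^{O(\log(1/\varepsilon))}$ samples. For $r\ge\log^2\frac1\varepsilon$, we show that this is optimal up to the constant in the exponent. As a consequence, weak coin flipping with *any nontrivial bias* $\frac12-\frac1{\mathrm{poly}(n)}$ implies one-way functions, provided that it resists attackers running in time $n^{O(\log n)}$. The same holds if it resists polynomial-time quantum attackers. Earlier results required a constant $\varepsilon$ or a constant number of rounds.

## 1 Introduction

Cheating in a coin-flipping protocol is *planning against a known opponent*. Two parties, $A$ and $B$, receive a security parameter $n$ and exchange $r$ messages in polynomial time. When both are honest, they output the same uniform bit. In *weak* coin flipping, $A$ prefers 1 and $B$ prefers 0. The protocol has *bias $\frac12-\varepsilon$* against a class of attackers if each attacker in the class, for all large $n$, makes the honest party output the attacker's preferred bit with probability at most $1-\varepsilon$. The weakest useful guarantee is $\varepsilon=1/\mathrm{poly}(n)$.

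Does such a weak guarantee already require one-way functions? Berman, Haitner and Tentes (2018) proved that every constant $\varepsilon$ does, and left the inverse-polynomial case open. Without one-way functions, an attacker can approximately sample the honest next message after a partial transcript. It therefore has a generative model of a turn-based game, and we must determine how many calls to this model it needs in order to win.

Our main contribution is to show that this *sample complexity* is $r^{\Theta(\log(1/\varepsilon))}$. The upper bound answers the question above for protocols with quasi-polynomial security, and a variant answers it for protocols with polynomial security against quantum attackers. For protocols that are only secure against classical polynomial time, we extend the known range of parameters but do not cover all of it. Our lower bound shows that no attack using only the generative model can.

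**Related work.** One-way functions give coin flipping with negligible bias (Blum, 1981; Naor, 1991; Håstad et al., 1999), and Impagliazzo and Luby (1989) proved the converse. Maji, Prabhakaran and Sahai (2010) showed that constant-round protocols with any nontrivial bias imply infinitely-often one-way functions. They also showed that a constant bias below $1/4$ implies $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Haitner and Omri (2014) obtained one-way functions from strong coin flipping with constant bias below $(\sqrt2-1)/2$. To our knowledge, the best result for general weak protocols is that of Berman et al. (2018). Their attack is recursive, and their bound on its depth is exponential in $1/\varepsilon$. Our depth is $O(\log\frac1\varepsilon)$.

Our method comes from `SmoothCruiser` (Grill et al., 2019), a planner for discounted entropy-regularized games. It linearizes the smooth Bellman operator at a rough, recursively computed estimate and evaluates the linearization along a sampled path. The bias is quadratic in the error of the rough estimate. In exact form, this is Newton's method for games (Pollatschek and Avi-Itzhak, 1969). To remove the discount, we borrow norms of bounded mean oscillation (Kazamaki, 1994) and the splitting of the terminal payoff into small pieces (Tevzadze, 2008).

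The regularized value that we use is the logarithm of an effective conductance. Jeffery and Kimmel (2017) used effective resistances in a quantum strategy for NAND-tree games against a random opponent. Zhan, Kimmel and Hassidim (2012) proved classical lower bounds for trees with nested hidden structure, with a logarithmic factor per level. Our construction forces a polynomial factor per level.

## 2 Setting and motivation

A *game* is a finite rooted tree of depth $r\ge2$. Each internal node $v$ has a known sign $\sigma(v)$, equal to $+1$ if $A$ moves and $-1$ if $B$ moves. It also has an *honest law* $\mu(\cdot|v)$ on its children. We discard children of probability zero. Each leaf has an outcome $\chi\in\{0,1\}$.

A *policy* $\pi$ gives a law on the children of every internal node, for both players. We write $P^v_\pi$ and $\mathbb E^v_\pi$ for the law and expectation of the path $v=v_0,v_1,\dots$ that it generates. Sums over $t$ run over the internal nodes of this path. For a function $f$ on the non-root nodes, the *tilt* of $\pi$ by $f$ is
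$$(\pi\star f)(w|v)\propto\pi(w|v)\,e^{\sigma(v)f(w)} .$$
Tilts compose: $(\pi\star f)\star h=\pi\star(f+h)$.

### 2.1 Value functions

**Entropy-regularized values.** For $\theta\ge0$, let $V_\theta=\theta\chi$ at the leaves and
$$V_\theta(v)=\sigma(v)\log\sum_w\mu(w|v)\,e^{\sigma(v)V_\theta(w)} .$$
This is the value of the game with payoff $\theta\chi$ in which each player pays the Kullback–Leibler divergence of its moves from honest play. We have $0\le V_\theta\le\theta$. The equilibrium policy $\pi_\theta=\mu\star V_\theta$ satisfies
$$\sigma(v)\log\frac{\pi_\theta(w|v)}{\mu(w|v)}=V_\theta(w)-V_\theta(v).\tag{1}$$

**Assumptions.** The attacker has an *oracle* that returns a fresh sample of $\mu(\cdot|v)$ at any internal node $v$, and the outcome at any leaf. The number of children may be arbitrarily large. Throughout, $0<\varepsilon\le\frac14$.

### 2.2 Using regularization to bias the coin

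At $\theta=0$, the policy $\pi_\theta$ is honest play, which is cheap and gains nothing. As $\theta\to\infty$, it becomes minimax play, which wins for one party but may require searching the whole tree. A logarithmic $\theta$ turns out to be enough.

Let $\mu(\tau)$ be the honest probability of a leaf $\tau$. Let $Q_A$ be the law of the leaf when $A$ follows $\pi_\theta$ and $B$ is honest, and define $Q_B$ symmetrically. Let $P_\theta$ be the law when both follow $\pi_\theta$.

**Proposition 1.** *If $V_\theta(\mathrm{root})\ge\theta/2$, then*
$$Q_A[\chi=0]\le e^{-\theta/2},\qquad Q_A\big[Q_A/\mu>e^\theta\big]\le e^{-\theta/2},\qquad \mathrm{KL}(Q_A\|P_\theta)\le\theta/2 .$$
*Otherwise, the same holds for $Q_B$, with $\chi=1$ in place of $\chi=0$.*

*Proof.* Put $L_A=Q_A/\mu$ and $L_B=Q_B/\mu$, so that $P_\theta=L_AL_B\,\mu$. Summing (1) along a path gives
$$L_A=e^{\theta\chi-V_\theta(\mathrm{root})}L_B .$$
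This gives the first bound, and also $L_A\le e^{\theta/2}L_B$. Since $\mathbb E_{Q_A}L_B=1$, Markov's inequality gives the second bound. Finally,
$$\mathrm{KL}(Q_A\|P_\theta)=-\mathbb E_{Q_A}\log L_B\le\theta/2-\mathrm{KL}(Q_A\|\mu)\le\theta/2 .$$
Exchanging the players and the outcomes replaces $V_\theta$ by $\theta-V_\theta$, which gives the other case. ∎

It remains to play $\pi_\theta$ approximately. `SmoothCruiser` does not apply directly. It uses the discount to sum the errors along a path, and it obtains its roughest estimates by sparse sampling (Kearns et al., 1999), whose cost here is exponential in $r$.

## 3 CoinCruiser

The attack builds policies $\mu=\hat\pi_0,\hat\pi_1,\dots,\hat\pi_k$ through two mutually recursive procedures. The procedure `sampleMove` draws from $\hat\pi_j$ by rejection sampling from $\hat\pi_{j-1}$, and `estimateGain` supplies the acceptance probability.

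### 3.1 Raising the stakes

The first $k_0$ levels raise $\theta$ in constant steps at constant precision. The remaining levels keep $\theta$ fixed and improve the precision superlinearly. Set
$$c=2^{-11},\qquad k_0=\lceil 2c^{-1}\log(4/\varepsilon)\rceil,\qquad\theta_j=c\min(j,k_0),\qquad\theta_*=ck_0 .$$
Let $\eta_j=c$ for $j\le k_0$ and $\eta_j=\eta_{j-1}^{3/2}$ afterwards. Let $k$ be the first $j\ge k_0$ with $\eta_j\sqrt{\theta_*}\le\varepsilon/2$, and let $N_j=\lceil r^3(120k/\eta_j)^2\rceil$.

> **Algorithm 1** `CoinCruiser`
>
> When it is the attacker's turn at node $v$, play `sampleMove`$(k,v)$.

> **Algorithm 2** `sampleMove`$(j,v)$
>
> 1. If $j=0$, output an oracle sample at $v$.
> 2. Draw $w\leftarrow$ `sampleMove`$(j-1,v)$ and $G\leftarrow$ `estimateGain`$(j,w)$.
> 3. With probability $G/4$, output $w$. Otherwise return to step 2.

> **Algorithm 3** `estimateGain`$(j,w)$
>
> Let $\sigma$ be the sign of the parent of $w$. Below, $\hat a_i(x)$ is the mean of $N_j$ fresh calls to `estimateGain`$(i,x)$. The value $\hat b_i(x)$ is the mean of $N_j$ fresh calls to `estimateGain`$(i,x')$, each with a fresh $x'\leftarrow$ `sampleMove`$(i-1,x)$.
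>
> 1. Generate $N_j$ paths from $w$ to a leaf using `sampleMove`$(j-1,\cdot)$. For each path compute
> $$Y=\theta_j\chi-\sum_t\sigma(v_t)\sum_{1\le i<j}\log\frac{\hat a_i(v_{t+1})}{\hat b_i(v_t)} .$$
> 2. Set $\hat u=\mathrm{mean}(Y)-\sigma\sum_{1\le i<j}\log\hat a_i(w)$, clipped to $[-1,1]$.
> 3. Output $e^{\sigma\hat u}$.

Let $a_j(w)\in[1/e,e]$ be the expected output of `estimateGain`$(j,w)$. Let $\hat\pi_j(\cdot|v)$ be the law of `sampleMove`$(j,v)$, and let $b_j(v)$ be the mean of $a_j$ under $\hat\pi_{j-1}(\cdot|v)$. Rejection sampling gives the exact identities
$$\frac{\hat\pi_j(w|v)}{\mu(w|v)}=\prod_{i=1}^j\frac{a_i(w)}{b_i(v)},\qquad \hat\pi_j=\mu\star f_j,\qquad f_j(w):=\sigma(v)\sum_{i=1}^j\log a_i(w).\tag{2}$$
The functions $f_j$ are deterministic, so the analysis needs no union bound over the tree.

### 3.2 Smoothness gives a bias that does not grow with the depth

The Bellman operator at $v$ is $F(f)=\sigma(v)\log\mathbb E_\mu e^{\sigma(v) f}$. Its gradient is $\pi=\mu\star f$, and $F(f)-f^{\mathsf T}\nabla F(f)=-\sigma(v)\mathrm{KL}(\pi\|\mu)$. Applying the linearization of Grill et al. at every node of a path therefore estimates
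$$R^\pi_\theta(v)=\mathbb E^v_\pi\Big[\theta\chi-\sum_t\sigma(v_t)\log\frac{\pi(v_{t+1}|v_t)}{\mu(v_{t+1}|v_t)}\Big].$$
By (2), step 1 of Algorithm 3 estimates this quantity for $\pi=\hat\pi_{j-1}$ and $\theta=\theta_j$.

Smoothness bounds $|R^\pi_\theta-V_\theta|$ by $O(r\|f-V_\theta\|_\infty^2)$. This is an improvement only at precision $1/r$, which would force us to raise $\theta$ in steps of size $1/r$. We avoid this by also measuring the variance that the error accumulates along a path. For $q\ge0$ on the internal nodes and $h$ on the non-root nodes, define
$$[q]_\pi=\max_v\mathbb E^v_\pi\sum_tq(v_t),\qquad \|h\|_\pi=\max\big\{\|h\|_\infty,\ [\mathrm{var}_\pi h]_\pi^{1/2}\big\},$$
where $\mathrm{var}_\pi h(v)$ is the variance of $h$ under $\pi(\cdot|v)$. By Minkowski's inequality, $\|\cdot\|_\pi$ is a norm. We abbreviate $\|\cdot\|_{\pi_\theta}$ to $\|\cdot\|_\theta$. Lemma 2 shows that
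$$\|R^{\mu\star f}_\theta-V_\theta\|_\theta\le11\,\|f-V_\theta\|_\theta^2\qquad\text{when }\|f-V_\theta\|_\theta\le\tfrac14 .$$
This bound does not involve $r$, so constant steps in $\theta$ suffice.

### 3.3 Comparison to biased continuation

The biased-continuation attack reweights each of the cheater's moves by the probability that a continuation ends in its favor. Berman et al. (2018) iterate this against a fixed honest opponent. In the simulations of `CoinCruiser`, *both* players cheat and pay for their deviations, although the real opponent is honest. Proposition 1 converts the equilibrium of this simulated game into an attack.

## 4 Theoretical guarantees

We first bound the cost and then the probability of success. The proofs are in the appendices.

**Theorem 1.** *There is an absolute constant $C$ such that, against any opponent, `CoinCruiser` makes at most $(r\log\frac1\varepsilon)^{C\log(1/\varepsilon)}$ procedure and oracle calls in expectation.*

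**Theorem 2.** *In every game, the following holds for at least one party. If that party runs `CoinCruiser` and the other is honest, the law $\hat Q$ of the leaf satisfies*
$$\sum_{\tau\text{ won by the attacker}}\min\{\hat Q(\tau),\ 17\varepsilon^{-2}\mu(\tau)\}\ \ge\ 1-\varepsilon .$$
*In particular, the attacker wins with probability at least $1-\varepsilon$.*

The minimum says that the attack does not rely on leaves that are much rarer under honest play. This lets us use an oracle that is only accurate on average.

**Theorem 3.** *Assume that one-way functions do not exist. Consider any $r(n)$-round coin-flipping protocol and any polynomial-time computable $\varepsilon(n)\ge n^{-O(1)}$. One of the parties has an attack that runs in time $\mathrm{poly}(n)\,(r\log\frac1\varepsilon)^{O(\log(1/\varepsilon))}$ and obtains its preferred outcome with probability greater than $1-\varepsilon$, for infinitely many $n$.*

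**Impact of the parameters.** A weak protocol with bias $\frac12-\varepsilon$ thus implies one-way functions in each of the following cases. The last row is the theorem of Berman et al.

| Rounds | $\varepsilon$ | Secure against time |
|---|---|---|
| $\mathrm{poly}(n)$ | $1/\mathrm{poly}(n)$ | $n^{O(\log n)}$ |
| $\mathrm{polylog}(n)$ | $n^{-O(1/\log\log n)}$ | $\mathrm{poly}(n)$ |
| $2^{O(\sqrt{\log n})}$ | $2^{-O(\sqrt{\log n})}$ | $\mathrm{poly}(n)$ |
| $\mathrm{poly}(n)$ | constant | $\mathrm{poly}(n)$ |

**Comparison to a lower bound.** For constant $r$, the attack of Maji et al. has a better dependence on $\varepsilon$ than Theorem 1. Once $r\ge\log^2\frac1\varepsilon$, the exponent in Theorem 1 has the right order.

**Theorem 4.** *There are constants $c',\varepsilon_0,r_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $r\ge\max\{r_0,\log^2\frac1\varepsilon\}$. Take any two oracle attacks, one for each party, that make at most $r^{c'\log(1/\varepsilon)}$ calls in expectation. There is a binary game of depth $r$, with a uniform honest outcome, in which both attacks fail with probability greater than $\varepsilon$.*

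## 5 Generalization to quantum attackers

Proposition 1 can be combined with any method of estimating $V_\theta$. The quantity $e^{V_\theta}$ is an arithmetic mean at the nodes of $A$ and a harmonic mean at the nodes of $B$. It is therefore the conductance of a series-parallel network, which a quantum computer can estimate in time polynomial in $n$ and $e^\theta$.

**Theorem 5.** *Under the assumptions of Theorem 3, one of the parties has a polynomial-time quantum attack, sending only classical messages, with the same success guarantee. Hence a classical weak protocol with bias $\frac12-\frac1{\mathrm{poly}(n)}$ against polynomial-time quantum attackers implies one-way functions.*

The one-way functions in this conclusion are secure against classical inverters.

## 6 Conclusion

The equilibrium of an entropy-regularized game gives one party almost full control of a coin-flipping protocol, and recursive linearization reaches that equilibrium in logarithmic depth. This determines the sample complexity of the attack problem up to a constant in the exponent. It also shows that nontrivial weak coin flipping with quasi-polynomial or post-quantum security requires one-way functions.

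The case of polynomially many rounds, inverse-polynomial $\varepsilon$ and only classical polynomial security remains open. Theorem 4 is not an oracle separation from one-way functions. It shows that a proof for this case must use inversion for more than sampling honest continuations.

## A Preliminaries

All policies below have full support. Write $\mathrm{kl}(\pi|\rho)(v)=\mathrm{KL}(\pi(\cdot|v)\|\rho(\cdot|v))$. The chain rule gives $\mathrm{KL}(P_\pi^v\|P_\rho^v)=\mathbb E_\pi^v\sum_t\mathrm{kl}(\pi|\rho)(v_t)$.

**Fact 1.** *Let $\rho$ be a law on a finite set, let $|h|\le\frac14$, and let $\pi\propto\rho e^h$. The variances of any function under $\pi$ and $\rho$ are within a factor 2 of each other. Both $\mathrm{KL}(\pi\|\rho)$ and $\mathrm{KL}(\rho\|\pi)=\log\mathbb E_\rho e^h-\mathbb E_\rho h$ are at most $\mathrm{Var}_\rho h$.*

*Proof.* Let $\rho_s\propto\rho e^{sh}$ for $s\in[0,1]$. Any two of these laws have density ratio at most $e^{1/2}\le2$, which gives the first claim. The function $\Lambda(s)=\log\mathbb E_\rho e^{sh}$ has $\Lambda''(s)=\mathrm{Var}_{\rho_s}h\le2\mathrm{Var}_\rho h$. The two divergences equal $\int_0^1s\Lambda''(s)\,ds$ and $\int_0^1(1-s)\Lambda''(s)\,ds$. ∎

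The next lemma is a discrete form of standard facts on bounded mean oscillation.

**Lemma 1.** *Let $q\ge0$ and $S=\sum_tq(v_t)$. For all policies $\pi,\rho$ and all nodes $v$:*

1. *$\mathbb E^v_\rho S^\ell\le\ell!\,[q]_\rho^\ell$ for every integer $\ell\ge1$.*
2. *$\mathbb E^v_\pi S\le2[q]_\rho\big(\log2+\mathrm{KL}(P^v_\pi\|P^v_\rho)\big)$.*
3. *If $\pi=\rho\star h$ and $\|h\|_\rho\le\frac14$, then $[\cdot]_\pi$ and $[\cdot]_\rho$ are within a factor 3, and $\|\cdot\|_\pi$ and $\|\cdot\|_\rho$ are within a factor $\sqrt6$.*

*Proof.* (1) We have $S^\ell\le\ell!\sum_{t_1\le\dots\le t_\ell}q(v_{t_1})\cdots q(v_{t_\ell})$. Given the path up to time $t_{\ell-1}$, the sum over $t_\ell$ has expectation at most $[q]_\rho$. Repeat this for each index.

(2) We may assume $[q]_\rho>0$. By (1), $X=S/(2[q]_\rho)$ satisfies $\mathbb E^v_\rho e^X\le2$. Apply the inequality $\mathbb E_\pi^v X\le\log\mathbb E_\rho^v e^X+\mathrm{KL}(P^v_\pi\|P^v_\rho)$.

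(3) Suppose that two policies satisfy $[\mathrm{kl}(\pi|\rho)]_\rho\le\frac14$, and let $\kappa=\max_v\mathrm{KL}(P^v_\pi\|P^v_\rho)$, which is finite. Part (2) with $q=\mathrm{kl}(\pi|\rho)$ gives $\kappa\le\frac12(\log2+\kappa)$, so $\kappa\le\log2$. Using (2) again, $[q]_\pi\le4\log2\,[q]_\rho\le3[q]_\rho$ for every $q$.

By Fact 1, $[\mathrm{kl}(\pi|\rho)]_\rho\le[\mathrm{var}_\rho h]_\rho\le\frac1{16}$, so this argument applies. It follows that $[\mathrm{kl}(\rho|\pi)]_\pi\le[\mathrm{var}_\rho h]_\pi\le\frac3{16}$, so it also applies with the roles exchanged. Combining the factor 3 with the factor 2 of Fact 1 compares the norms. ∎

## B Sample complexity

*Proof of Theorem 1.* Let $C_j$ be the largest expected number of calls generated by one call of level at most $j$, over all nodes. One call to `estimateGain`$(j,\cdot)$ directly makes $O(rkN_j^2)$ calls of lower level. Each trial of `sampleMove` is accepted with probability at least $1/(4e)$. Hence $C_j\le O(rkN_j^2)\,C_{j-1}$, and
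$$C_k\le(rk)^{O(k)}\prod_{j=1}^k\eta_j^{-4}.$$
We have $k=O(\log\frac1\varepsilon)$ and $\eta_k\ge\min\{c,(\varepsilon/(2\sqrt{\theta_*}))^{3/2}\}$. As in the analysis of `SmoothCruiser`, the exponents of the last levels form a geometric series:
$$\prod_{j=1}^k\eta_j^{-1}\le c^{-k_0}\,\eta_k^{-(1+2/3+4/9+\cdots)}=\varepsilon^{-O(1)} .$$
The attacker makes at most $r$ moves, which gives the bound. ∎

## C Consistency

We prove Theorem 2 in three steps.

- Lemma 2 shows that linearization squares the error.
- Lemmas 3 and 4 bound the errors caused by raising $\theta$ and by sampling.
- Lemma 5 combines them by induction on the level.

**Lemma 2.** *If $\eta=\|f-V_\theta\|_\theta\le\frac14$ and $\pi=\mu\star f$, then $\|R^\pi_\theta-V_\theta\|_\theta\le11\eta^2$.*

*Proof.* We have $\pi=\pi_\theta\star(f-V_\theta)$. Let $q=\mathrm{kl}(\pi|\pi_\theta)$. Fact 1 and Lemma 1(3) give $D:=[q]_\pi\le3\eta^2$.

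Write $\log(\pi/\mu)=\log(\pi/\pi_\theta)+\log(\pi_\theta/\mu)$ in the definition of $R^\pi_\theta$. The second part telescopes by (1), so
$$h(v):=R^\pi_\theta(v)-V_\theta(v)=-\mathbb E^v_\pi\sum_t\sigma(v_t)q(v_t).$$
Thus $\|h\|_\infty\le D$. Under $P_\pi^v$, the process $h(v_t)-\sum_{s<t}\sigma(v_s)q(v_s)$ is a martingale. Its increments have conditional variance $\mathrm{var}_\pi h(v_t)$, and its final value is at most $\sum_tq(v_t)$ in absolute value. Lemma 1(1) therefore gives $[\mathrm{var}_\pi h]_\pi\le2D^2$. By Lemma 1(3),
$$\|h\|_\theta\le\sqrt6\cdot\sqrt2\cdot3\eta^2\le11\eta^2 .\qquad∎$$

**Lemma 3.** *For every $f$ and $\theta\ge0$, we have $\|f-V_{\theta+c}\|_{\theta+c}\le3(\|f-V_\theta\|_\theta+2c)$.*

*Proof.* Let $U=V_{\theta+c}-V_\theta$. It equals $c\chi$ at the leaves, and by (1),
$$U(v)=\sigma(v)\log\sum_w\pi_\theta(w|v)e^{\sigma(v)U(w)} .$$
Hence $0\le U\le c$. Let $\bar U(v)$ be the mean of $U$ under $\pi_\theta(\cdot|v)$. Fact 1 gives $|U(v)-\bar U(v)|\le\mathrm{var}_{\pi_\theta}U(v)$, so
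$$\sum_w\pi_\theta(w|v)U(w)^2-U(v)^2=\mathrm{var}_{\pi_\theta}U(v)+\bar U(v)^2-U(v)^2\ge(1-2c)\,\mathrm{var}_{\pi_\theta}U(v).$$
Summing along a path and taking expectations gives $[\mathrm{var}_{\pi_\theta}U]_{\pi_\theta}\le2c^2$, and thus $\|U\|_\theta\le2c$. Since $\pi_{\theta+c}=\pi_\theta\star U$, the claim follows from Lemma 1(3) and the triangle inequality. ∎

**Lemma 4.** *Let $R=R^{\hat\pi_{j-1}}_{\theta_j}$. If $\|R-f_{j-1}\|_\infty\le1$, then $\|f_j-R\|_{\theta_j}\le\eta_j/2$.*

*Proof.* Fix $w$, and put $u=R(w)-f_{j-1}(w)$ and $N=N_j$. Each $\hat a_i$ or $\hat b_i$ in Algorithm 3 is a mean of $N$ independent variables in $[1/e,e]$. Given the paths, its logarithm differs from that of $a_i$ or $b_i$ by at most $4/\sqrt N$ in expectation. Each $Y$ contains at most $2rk$ such logarithms, and step 2 contains at most $k$ more.

With exact logarithms, the variables $Y$ are independent, have mean $R(w)$ by (2), and satisfy $|Y|\le\theta_j+2rk\le3rk$. The subtracted term is then $f_{j-1}(w)$. Clipping does not increase the distance to $u\in[-1,1]$. Therefore
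$$\mathbb E|\hat u-u|\le15rk/\sqrt N .$$

By (2), $f_j(w)-R(w)=\sigma\log\mathbb E e^X$, where $X=\sigma(\hat u-u)\in[-2,2]$. We have
$$-\mathbb E|X|\le\log\mathbb Ee^X\le\mathbb E(e^X-1)\le4\,\mathbb E|X| .$$
So $\|f_j-R\|_\infty\le60rk/\sqrt N$. The claim follows from $\|\cdot\|_{\theta_j}\le\sqrt r\,\|\cdot\|_\infty$ and the choice of $N_j$. ∎

The constants in this proof have enough slack to absorb rounding to $O(\log N_j)$ bits. The identities (2) remain exact after rounding, because $a_j$ is defined as the mean of the actual output.

**Lemma 5.** *For $0\le j\le k$, we have $\|f_j-V_{\theta_j}\|_{\theta_j}\le\eta_j$.*

*Proof.* **Base case.** We have $f_0=V_0=0$.

**Induction step.** Let $R$ be as in Lemma 4. If $j\le k_0$, Lemma 3 gives $\|f_{j-1}-V_{\theta_j}\|_{\theta_j}\le9c$. Lemma 2 then gives $\|R-V_{\theta_j}\|_{\theta_j}\le891c^2\le\eta_j/2$. If $j>k_0$, Lemma 2 gives $\|R-V_{\theta_j}\|_{\theta_j}\le11\eta_{j-1}^2\le\eta_j/2$. In both cases $\|R-f_{j-1}\|_\infty\le10c\le1$, and Lemma 4 completes the step. ∎

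*Proof of Theorem 2.* Take $\theta=\theta_*$. Choose the party given by Proposition 1, and let $Q$ be its law $Q_A$ or $Q_B$. Put $h=f_k-V_\theta$, so that $\hat\pi_k=\pi_\theta\star h$. The chain rule, Fact 1, Lemma 1(2) and Lemma 5 give
$$\mathrm{KL}(Q\|\hat Q)\le\mathbb E_Q\sum_t\mathrm{var}_{\pi_\theta}h(v_t)\le2\eta_k^2\big(\log2+\mathrm{KL}(Q\|P_\theta)\big)\le2\theta\eta_k^2 .$$
By Pinsker's inequality, $\mathrm{TV}(Q,\hat Q)\le\varepsilon/2$.

We have $e^{-\theta/2}\le\varepsilon/4$ and $e^\theta\le17\varepsilon^{-2}$. By Proposition 1, the sum in the theorem is at least $1-\varepsilon/2$ when $Q$ replaces $\hat Q$. Returning to $\hat Q$ loses at most $\mathrm{TV}(Q,\hat Q)$. ∎

## D From games to protocols

We use the following result.

**Fact 2** (Impagliazzo and Luby, 1989). *Assume that one-way functions do not exist. Let $F_n$ be a polynomial-time family of functions on strings of polynomial length, and let $p$ be a polynomial. There is a probabilistic polynomial-time algorithm $\mathrm{Inv}$ such that, for infinitely many $n$ and uniform $x$, the pairs $(x,F_n(x))$ and $(\mathrm{Inv}(1^n,F_n(x)),F_n(x))$ are within $1/p(n)$ in total variation.*

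*Proof of Theorem 3.* **The real game.** The pairs of random tapes consistent with a partial transcript form a product set. This has two consequences. First, on any partial transcript of positive honest probability, an honest party draws its next message from the honest conditional law, whoever its opponent is. Second, every complete transcript of positive honest probability determines the honest party's output.

Append that output as a virtual move number $r+1$, owned by $A$, and let $\chi$ be this last bit. Let $\nu$ be the honest law of the extended transcript. Define $\nu(\cdot|v)$ arbitrarily outside its support.

**The simulated game.** Let $F_n$ map the two tapes and an index $i$ of $\lceil\log_2(r+1)\rceil$ bits to $i$ and the first $i$ moves. On a history $v$ of length $i$, our oracle applies $\mathrm{Inv}$ to $(i,v)$, runs the protocol on the resulting tapes, and returns move $i+1$. Malformed tapes are replaced by zeros.

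This is an exact oracle for some game of depth $r+1$, with honest law $\mu$. For infinitely many $n$,
$$\zeta:=\mathbb E_\nu\sum_t\mathrm{TV}\big(\mu(\cdot|v_t),\nu(\cdot|v_t)\big)\le\frac{2(r+1)}{p(n)} .$$
Couple the moves one at a time. Any process that uses $\mu$ for some moves and $\nu$ for the others is then within $\zeta$ of $\nu$ in total variation.

**Transfer.** Run `CoinCruiser` with this oracle and parameter $\varepsilon/4$, and put $M=17(4/\varepsilon)^2$. Suppose that Theorem 2 holds for $A$; the other case is symmetric.

For an extended transcript $\tau$, let $\alpha(\tau)$ and $\hat\alpha(\tau)$ be the products of the probabilities of $A$'s moves under $\mu$ and under the attack. Let $\beta(\tau)$ be the product for $B$'s moves under $\nu$. Put $\phi=\chi\cdot\min\{\hat\alpha/\alpha,M\}$, with $\phi=0$ where $\alpha=0$. The real $B$ outputs 1 with probability at least
$$\sum_{\tau\in\operatorname{supp}\nu}\chi\hat\alpha\beta\ \ge\sum_{\tau\in\operatorname{supp}\nu}\phi\,\alpha\beta\ \ge\ \mathbb E_\nu\phi-M\zeta\ \ge\ \mathbb E_\mu\phi-2M\zeta\ \ge\ 1-\frac\varepsilon4-2M\zeta .$$
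The last step is Theorem 2. Choose $p$ so that $2M\zeta\le\varepsilon/4$.

The bound in Appendix B holds from every history, including those of $\mu$-probability zero. Stopping the attack at $4/\varepsilon$ times that bound loses at most another $\varepsilon/4$. Each call has polynomial overhead. Finally, one of the two parties succeeds for infinitely many of the values of $n$ above. ∎

## E Lower bound

**Construction.** Fix integers $k,t\ge2$ and put $m=t^{14}$. In this appendix, $k$ and $t$ are free parameters. The game $G$ has $k$ levels of *blocks*. A block consists of $2m$ moves in $\{\pm1\}$, made alternately by $A$ and $B$, and honest moves are uniform. Each end node of a block is the root of a block of the next level, or a leaf if the level is $k$.

The root and every end node have a hidden *type* in $\{0,1\}$. The root has type 1, and the outcome of a leaf is its type.

Give each internal node an independent uniform sign. The *increment* of a move is the move times the sign of the node where it is made. For an end node $w$, let $S_1(w)$ and $S_0(w)$ be the sums of the increments of $A$ and of $B$, respectively, inside its block. If the root of that block has type $b$, then $w$ independently receives type 1 with probability $g(S_b(w))$, where
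$$g(s)=\min\{1,\max\{0,\tfrac12+s/\sqrt m\}\}.$$

**Lemma 6.** *In every realization of $G$, if the play is at a node of type 0 and $B$ is honest, the next type is 0 with probability at least $1/11$, whatever $A$ does. The same holds for type 1 and an honest $A$.*

*Proof.* The sum $S_0$ consists of $m$ independent uniform signs. By symmetry and the Paley–Zygmund inequality, $\Pr[S_0\le-\sqrt m/2]\ge\frac12\cdot\frac9{16}\cdot\frac13>\frac1{11}$. On this event $g(S_0)=0$. The other case is symmetric. ∎

**Lemma 7.** *Consider $t$ adaptive queries to the types of the end nodes of one block. The laws of the answers for $b=0$ and $b=1$ are within $4/t^2$ in total variation.*

*Proof.* We may assume that the strategy is deterministic and does not repeat queries. Clip $g$ to $[t^{-3},1-t^{-3}]$, obtaining $\tilde g$. This changes each of the two laws by at most $t^{-2}$.

Fix a sequence of answers. It determines the queried nodes, which span a subtree with at most $t-1$ branching nodes. Consider each pair of consecutive moves, by $A$ and then $B$, at which this subtree does not branch. Couple the increment of $A$ in the case $b=1$ to equal the increment of $B$ in the case $b=0$. Choose all other signs independently. Then $|S_1(w)-S_0(w)|\le2t$ at every queried node.

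The probability of the answer sequence is the expectation of a product of at most $t$ factors $\tilde g$ or $1-\tilde g$. Under the coupling, corresponding factors have ratio at most $1+2t^4/\sqrt m=1+2t^{-3}$. The two probabilities are therefore within a factor $e^{2/t^2}$, so the clipped laws are within $2/t^2$ in total variation. ∎

Call the types of the end nodes of level-$j$ blocks the *level-$j$ types*. The next simulation uses the threshold coupling of Gavinsky et al. (2019).

**Lemma 8.** *Let $j\ge2$. An algorithm making $T$ expected queries to level-$j$ types can be simulated with at most $9T/t$ expected queries to level-$(j-1)$ types. The simulation preserves the joint law of the output and all types of levels below $j$.*

*Proof.* Given the types of the lower levels, the level-$j$ blocks are independent. For a new query in a block, let $p^b$ be the probability of the answer 1, given root type $b$ and the earlier answers in that block. Define it arbitrarily on histories of probability zero.

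Draw $U$ uniformly in $[0,1)$ and answer 1 if $U<p^b$. This requires querying $b$ only when $U$ lies between $p^0$ and $p^1$. If a block receives more than $t$ queries, query its $b$ in any case. The simulation is exact.

Condition on the level-$(j-1)$ types and on the history before a given block is first queried. The rest of the computation is then a randomized adaptive strategy for that block. Let $H^b$ be the law of its history before its $i$-th query, where $i\le t$. Write $H^b\otimes p^{b'}$ for this history extended by an answer drawn with probability $p^{b'}$. By Lemma 7,
$$\mathbb E_{H^1}|p^1-p^0|=\mathrm{TV}(H^1\otimes p^1,H^1\otimes p^0)\le\mathrm{TV}(H^1\otimes p^1,H^0\otimes p^0)+\mathrm{TV}(H^0,H^1)\le8/t^2 .$$
The same holds under $H^0$. So the first $t$ queries to a block trigger a query of $b$ with probability at most $8/t$. In expectation, at most $T$ blocks are queried, and at most $T/t$ are queried more than $t$ times. ∎

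*Proof of Theorem 4.* Let $G'$ be $G$ with the owners exchanged and the outcomes complemented. In the final game, a first move of $A$, uniform under honest play, selects $G$ or $G'$. The honest outcome is exactly uniform. The only informative oracle calls are queries to level-$k$ types.

By Lemma 6, any attack by $B$ fails with probability at least $\frac12\cdot11^{-k}$ in every realization.

Now let $A$ attack with $T\le\frac14(t/9)^{k-1}$ expected queries. View the interaction up to the end of the first block as an algorithm that outputs the node reached. After $k-1$ applications of Lemma 8, it queries a level-1 type with probability at most $\frac14$. A node chosen without such a query is independent of the level-1 types, and every fixed node has type 1 with probability $\frac12$. Hence $A$ selects $G$ and reaches type 1 with probability at most $\frac34$.

In all other cases, Lemma 6 shows that $A$ fails with conditional probability at least $11^{-k}$. So there is a realization in which both attacks fail with probability at least $\frac14\cdot11^{-k}$.

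Take the largest $k$ with $\frac14\cdot11^{-k}>\varepsilon$, and take $t=\lfloor r^{1/28}\rfloor$. Since $k\le\sqrt r/\log11$, the depth $2mk+1$ is at most $r$ for large $r$, and we pad with irrelevant moves. For small $\varepsilon_0$ and large $r_0$, we have $\frac14(t/9)^{k-1}=r^{\Omega(\log(1/\varepsilon))}$. ∎

## F The quantum attack

*Proof of Theorem 5.* Treat each transmitted bit as a move and build the simulated game of Appendix D. It is binary, and its depth $r$ is polynomial. As there, we work with $\varepsilon/4$, which we rename $\varepsilon$. Put $\theta=\theta_*$ and $K=e^\theta=\mathrm{poly}(n)$.

**Reduction to estimation.** It suffices to estimate $V_\theta$ at any node with any inverse-polynomial error and failure probability. Indeed, draw a child from the oracle and let $\hat V\in[0,\theta]$ estimate its value. Accept it with probability $e^{\hat V-\theta}$ for $A$, or $e^{-\hat V}$ for $B$, and repeat if it is rejected. The acceptance probability is at least $1/K$, so in polynomial time we obtain a move within $\varepsilon/(2r)$ of $\pi_\theta$ in total variation. This gives $\mathrm{TV}(Q,\hat Q)\le\varepsilon/2$, and the rest of the proofs of Theorems 2 and 3 applies.

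**Computable probabilities.** Draw polynomially many random tapes for the oracle once. Replace $\mu(1|v)$ by its empirical frequency over these tapes, moved slightly away from 0 and 1. For any inverse-polynomial $\gamma$, Hoeffding's inequality and a union bound over at most $2^r$ nodes make all these changes at most $\gamma$, except with probability $\gamma$. The Bellman operator is 1-Lipschitz in the supremum norm, so $V_\theta$ changes by at most $rK\gamma$. We may therefore assume that $\mu$ is positive and deterministically computable.

**A variational formula.** Work in $L^2(P^v_\mu)$. Each internal node of the subtree at $v$ has a *Haar function*. It vanishes outside that node's subtree, is constant below each of its two children, and has mean zero. These functions and the constant $\mathbf 1$ form an orthogonal basis. Let $\Pi$ project onto the span of $\mathbf 1$ and the Haar functions of the nodes of $B$. We claim that
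$$e^{V_\theta(v)}=\min\big\{\mathbb E[K^\chi\psi^2]:\ \Pi\psi=\psi,\ \mathbb E\psi=1\big\}.$$
By induction, if $\psi$ has conditional mean $x_w$ below a child $w$, its least cost there is $x_w^2e^{V_\theta(w)}$. At a node of $A$, both $x_w$ equal 1, which gives the arithmetic mean. At a node of $B$, the only constraint is $\sum_w\mu(w|v)x_w=1$, and the minimum is the harmonic mean. This proves the claim.

Let $X$ be the projection given by multiplication by $1-\chi$, so that $K^\chi=K(I-(1-\frac1K)X)$. Solving the minimization on the range of $\Pi$ gives
$$e^{-V_\theta(v)}=\langle\mathbf 1,(\Pi K^\chi\Pi)^{-1}\mathbf 1\rangle=\sum_{j\ge0}\frac1K\Big(1-\frac1K\Big)^j\langle\mathbf 1,(\Pi X\Pi)^j\mathbf 1\rangle .$$
The last inner product is the probability that $j$ alternating measurements $X,\Pi,X,\dots$ all accept, starting from the state $\mathbf 1$, as in Marriott and Watrous (2005). Drawing $j$ from the geometric law above gives a bit of mean $e^{-V_\theta(v)}\ge1/K$ from at most $K$ expected measurements. Averaging such bits estimates $V_\theta(v)$.

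**Implementation.** Represent $\psi$ by $\sum_\tau\sqrt{P^v_\mu(\tau)}\,\psi(\tau)|\tau\rangle$. Process the qubits from last to first. If all later qubits are zero, rotate the current one so that $(\sqrt{\mu(0|u)},\sqrt{\mu(1|u)})$ is sent to $|0\rangle$, where $u$ is the node encoded by the earlier qubits.

This polynomial-size circuit sends $\mathbf 1$ to $|0\cdots0\rangle$, and the normalized Haar function of $u$ to $\pm|u\,1\,0\cdots0\rangle$. It therefore lets us prepare $\mathbf 1$ and measure $\Pi$. Measuring $X$ only requires reading the outcome bit. The rotations can be implemented with exponentially small error in polynomial time, which completes the proof. ∎
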